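# Approaching the Singleton Bound for Substitutions in Nanopore Reads with Long, Randomly Weighted Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**—A nanopore sequencer measures several neighbouring symbols at once, and its measurements are noisy. We study the model in which a window of length $\ell$ slides over a binary sequence of length $n$ and reports weighted sums, at most $t$ of which are then substituted. With equal weights, correcting these errors takes at least $\lfloor t/2\rfloor\log\frac{n}{4t}$ redundant bits, however long the window is. Banerjee *et al.* asked what happens with unequal weights. We answer this for long windows whose weights are drawn independently and uniformly from $W\ge3$ consecutive integers. For each fixed $\varepsilon\in(0,1/10]$, with probability tending to $1$ as $\ell\to\infty$, a redundancy of $2(1+\varepsilon)t+2^{-\varepsilon\ell/500}n$ bits suffices for all $t\le n$. Hence the best asymptotic rate at relative distance $\delta$ tends to the Singleton bound $1-\delta$. For $W\ge4$, again with high probability, the optimal redundancy is $\Theta(t+\frac t\ell\log\frac nt)$ throughout $\ell\le t\le n$. For deletions and insertions we obtain, for every $W\ge2$, an explicit fraction of the Singleton bound, which exceeds $0.99$ when $W\ge3$. The codes are not explicit.

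## I. Introduction

Storing data in DNA requires a cheap way of reading long strands, and nanopore sequencing is a leading candidate. The strand is pulled through a pore, and the current across the pore is recorded. Each reading depends on all $\ell$ symbols that occupy the pore, which causes inter-symbol interference (ISI). Noise in the current causes substitutions, while uneven motion of the strand causes deletions and duplications.

Mao, Diggavi and Kannan [1] modelled these effects and bounded the capacity of the resulting channel. One combinatorial abstraction lets each reading reveal the whole content of the window. Up to boundary conventions, this is the $\ell$-symbol read channel [2], for which codes meeting the Singleton bound [3] and codes correcting a constant number of edits [4] have been studied. That model needs $2^\ell$ distinguishable current levels for binary input.

A second line of work lets each reading reveal only the number of ones in the window. A single substitution then costs $\log\log n+O(1)$ redundant bits [5], [6]. For $\ell=2$, two substitutions cost $(1+o(1))\log n$ bits [6]. Banerjee, Yehezkeally, Wachter-Zeh and Yaakobi [7] considered $t$ substitutions and gave a code with about $t\log n$ redundant bits. They closed by asking whether the picture changes when the positions in the window have different weights.

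**Question 1.** *Suppose that each reading is a sum of $\ell$ consecutive bits with weights $\boldsymbol w\ne(1,\dots,1)$. How much redundancy does it take to correct $t$ substitutions among the readings?*

Our main result is that, for long windows, almost all weights from $\{1,2,3\}$ allow codes that approach the Singleton bound, although the readings take at most $3\ell+1$ values. More generally, let the weights be independent, each uniform on $W\ge3$ consecutive integers, and fix $\varepsilon\in(0,1/10]$. With probability tending to $1$ as $\ell\to\infty$, the optimal redundancy $r_{\boldsymbol w}(n,t)$ satisfies
$$2t-\ell+1\ \le\ r_{\boldsymbol w}(n,t)\ \le\ 2(1+\varepsilon)t+2^{-\varepsilon\ell/500}\,n$$
for all $t\le n/2$ (Lemma 6 and Theorem 17). This determines the limiting trade-off between rate and distance. For $W\ge4$, the last term may be replaced by $\frac{40t}{\ell}\log\frac nt$, which gives the order of the optimal redundancy for all $\ell\le t\le n$ (Corollary 18). For deletions and insertions we reach $83\%$ of the Singleton bound when $W=2$, $99.4\%$ when $W=3$, and $99.995\%$ when $W=4$ (Theorem 19).

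If every reading used fresh random weights, the problem would resemble coin weighing [8]. Here the same $\ell$ weights serve all readings, so no possible event has probability below $W^{-\ell}$, and a direct union bound over error patterns fails. Section II gives definitions and lower bounds. Section III uses Gaussian measures on lattices to show that a small fraction of the readings leaves little uncertainty about a whole window. Section IV applies this to substitutions, and Section V to deletions and insertions.

## II. Preliminaries

Logarithms are binary, $H$ is the binary entropy function, $[a,b]=\{a,\dots,b\}$, and $e(\theta)=\exp(2\pi\mathrm i\theta)$. Sequences are indexed by $\mathbb Z$ and have finite support. A word in $\Sigma_2^n=\{0,1\}^n$ is extended by zeros. A sequence is *ternary* if its entries lie in $\{-1,0,1\}$. We write $\operatorname{wt}(\boldsymbol d)$ for the number of nonzero entries of $\boldsymbol d$, and $\boldsymbol d|_I$ for its restriction to $I$.

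**Definition 2.** For $\boldsymbol w=(w_0,\dots,w_{\ell-1})\in\mathbb Z^\ell$ and an integer sequence $\boldsymbol d$, let
$$\mathcal R(\boldsymbol d)_j=\sum_{h=0}^{\ell-1}w_h\,d_{j+h},\qquad j\in\mathbb Z .$$
The *read vector* of $\boldsymbol x\in\Sigma_2^n$ consists of the readings $\mathcal R(\boldsymbol x)_j$ with $j\in[2-\ell,n]$. A *$t$-substitution read code* is a subset of $\Sigma_2^n$ in which distinct words have read vectors at Hamming distance greater than $2t$. The least redundancy $n-\log|\mathcal C|$ of such a code $\mathcal C$ is denoted by $r_{\boldsymbol w}(n,t)$.

**Example 3.** For $\boldsymbol w=(2,1,3)$, the words $1011$ and $0111$ have read vectors $(3,1,5,4,3,2)$ and $(0,3,4,6,3,2)$, at distance $4$. With equal weights, swapping adjacent bits changes at most two readings, whatever $\ell$ is.

**Definition 4.** The vector $\boldsymbol w$ is *$W$-random* if its entries are independent and each is uniform on a set of $W$ consecutive integers. The set may depend on the entry. An event holds *with high probability* if its probability tends to $1$ as $\ell\to\infty$, uniformly in $W$ and in these sets.

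Our results therefore also apply to bounded random perturbations of any integer weight profile. For $W$-random $\boldsymbol w$, any $k$ linearly independent linear forms in $\boldsymbol w$ vanish simultaneously with probability at most $W^{-k}$. To see this, condition on all but $k$ pivot coordinates.

We obtain codes from the following form of Turán's theorem; see [9].

**Theorem 5.** *If a graph on $2^n$ vertices has at most $2^{n+r}$ ordered pairs of equal or adjacent vertices, then it has an independent set of size at least $2^{n-r}$.*

The lower bounds that we need follow from standard packing arguments.

**Lemma 6.** *Let $1\le t\le n$.*

1. *For every $\boldsymbol w$, $\ r_{\boldsymbol w}(n,t)\ge\min\{n,\,2t-\ell+1\}$.*
2. *For every $\boldsymbol w$, $\ r_{\boldsymbol w}(n,t)\ge\lfloor t/\ell\rfloor\log\frac nt$.*
3. *If all weights are equal, $\ r_{\boldsymbol w}(n,t)\ge\lfloor t/2\rfloor\log\frac n{4t}$.*

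*Proof:* Two words that agree outside an interval of length $2t-\ell+1$ have read vectors at distance at most $2t$. This gives part 1, the Singleton bound. One bit affects at most $\ell$ readings, so a $t$-substitution read code corrects $\lfloor t/\ell\rfloor$ bit flips. The Hamming bound gives part 2.

For part 3, assume $s=\lfloor t/2\rfloor\ge1$, and form $M=\lfloor n/2\rfloor$ disjoint pairs of adjacent positions. Call two words equivalent if they differ by swaps within these pairs. A word with $k$ pairs of the form $01$ or $10$ has an equivalence class that we identify with $\Sigma_2^k$. On this class the code has minimum distance greater than $t$, so its density is at most $1/\sum_{i\le s}\binom ki\le 2^s/\binom{k+s}{s}$. Hence
$$\frac{|\mathcal C|}{2^n}\le 2^{s-M}\sum_{k=0}^M\frac{\binom Mk}{\binom{k+s}s}=2^{s-M}\sum_{k=0}^M\frac{\binom{M+s}{k+s}}{\binom{M+s}s}\le\frac{4^s}{\binom{M+s}s}\le\Big(\frac{4t}n\Big)^s.\qquad\blacksquare$$

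For equal weights and fixed $t,\ell\ge2$, the stronger bound $t\log n-O(1)$ is stated in [7, Theorem 17]. It conflicts with the construction of [6] for $t=\ell=2$. The parameter $\lambda$ in [7, Lemma 16] is treated as a constant, although it tends to $1$ with $n$ in the application. We do not use that bound.

## III. Recovering a Window from Few Readings

Fix $a\in[1/2,3/5]$. The *mass* of an integer sequence is $\rho(\boldsymbol d)=a^{\sum_i d_i^2}$, and the mass of a set is the sum over its elements. For ternary $\boldsymbol d$ we have $\rho(\boldsymbol d)=a^{\operatorname{wt}(\boldsymbol d)}$.

Let $\Lambda$ be a subgroup of $\mathbb Z^U$ for a finite set $U$, and let $\lambda:\Lambda\to\mathbb Z$ be a homomorphism. Draw $D\in\Lambda$ with probability proportional to $\rho$, and put
$$f(\theta)=\mathbb E\,e(\theta\lambda(D)).$$
The next lemma follows from an inequality of Regev and Stephens-Davidowitz [10]. We include their argument in the form that we need.

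**Lemma 7.** *The function $f$ is even, takes values in the real interval from $0$ to $1$, and satisfies $f(\alpha+\beta)\ge f(\alpha)^2f(\beta)^2$.*

*Proof:* Let $D'$ be an independent copy of $D$. The pair $(S,T)=(D+D',D-D')$ ranges over the pairs in $\Lambda^2$ that are congruent modulo $2\Lambda$, with probability proportional to $\sqrt{\rho(S)\rho(T)}$. Given their common class $C$, the vectors $S$ and $T$ are thus independent, identically distributed and symmetric. The function $g_C(\theta)=\mathbb E[e(\theta\lambda(S)/2)\mid C]$ is real and even, and
$$f(\alpha)f(\beta)=\mathbb E\,[g_C(\alpha+\beta)\,g_C(\alpha-\beta)].$$
Taking $\beta=0$ gives $f(\alpha)=\mathbb E\,g_C(\alpha)^2$. The Cauchy–Schwarz inequality then gives $f(\alpha)^2f(\beta)^2\le f(\alpha+\beta)f(\alpha-\beta)\le f(\alpha+\beta)$. $\blacksquare$

It follows that $\lambda(D)$ is rarely zero as soon as $f$ is very small at a single frequency. The idea of adding level sets of a characteristic function goes back to Halász [11].

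**Lemma 8.** *For every integer $Q\ge4$ there is a $\tau\in(0,1)$, depending only on $Q$, such that for every positive integer $W$,*
$$\Pr[\lambda(D)=0]\le\frac2Q+\frac{f(1/W)}{\tau}.$$

*Proof:* The probability equals $\int_0^1f$, and we may assume that it exceeds $2/Q$. Then the symmetric set $X=\{\theta\in\mathbb R/\mathbb Z:f(\theta)\ge1/Q\}$ has measure greater than $1/Q$. Two of the $Q$ translates $X+i/(W\,Q!)$, $0\le i<Q$, must intersect. So $\theta_0=i/(W\,Q!)$ lies in $X+X$ for some $1\le i<Q$, and Lemma 7 gives $f(\theta_0)\ge Q^{-4}$.

By Lemma 7 and induction, $f(k\theta_0)\ge f(\theta_0)^{4^k}$. Taking $k=Q!/i$ gives $f(1/W)\ge\tau$ with $\tau=Q^{-4^{Q!+1}}$. The right-hand side of the claim is then at least $1$. $\blacksquare$

Fix an integer $K\ge8$ and let $m=\lfloor\ell/K\rfloor$. We take $\ell$ so large that $m\ge K$, whence $Km\le\ell<(K+1)m$. *Block* $b$ is the interval $B_b=[bm,(b+1)m-1]$. The readings indexed by $B_b$ depend only on the entries in blocks $b,\dots,b+K+1$. A subset of a block is *large* if it has at least $m/K$ elements. Finally, let
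$$\gamma=\log\sum_{k\in\mathbb Z}a^{W^2k^2}.\tag{1}$$

**Lemma 9.** *Let $\boldsymbol w$ be $W$-random with $W\ge2$. With high probability, the following holds for every $b$, every large $J\subseteq B_b$, every interval $U\subseteq B_b\cup\dots\cup B_{b+K-1}$ and every $\boldsymbol y\in\mathbb Z^J$. The integer sequences $\boldsymbol d$ supported on $U$ with $\mathcal R(\boldsymbol d)|_J=\boldsymbol y$ have total mass at most $2^{\gamma|U|+4m}$.*

*Proof:* By translation, take $b=0$. Put $w_h=0$ for $h\notin[0,\ell-1]$, and let $\varphi(s)=\sum_ka^{k^2}e(ks)$. Lemma 7 with $\Lambda=\mathbb Z$ gives $0\le\varphi\le\varphi(0)<3$. The mass in question equals
$$\int_{(\mathbb R/\mathbb Z)^J}e\Big(-\sum_{k\in J}\theta_ky_k\Big)\prod_{u\in U}\varphi\Big(\sum_{k\in J}\theta_kw_{u-k}\Big)\,d\boldsymbol\theta,$$
so it is largest at $\boldsymbol y=\boldsymbol 0$. For any $J\subseteq B_0$, let $\Lambda_J$ be the group of solutions with $\boldsymbol y=\boldsymbol 0$.

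For nonempty $J$, let $j=\min J$ and $J'=J\setminus\{j\}$. Apply Lemma 8 to $\Lambda_{J'}$ with $\lambda(\boldsymbol d)=\mathcal R(\boldsymbol d)_j$ and $Q=2\cdot3^{K^2}$. This gives
$$\rho(\Lambda_J)\le3^{-K^2}\rho(\Lambda_{J'})+G/\tau,\tag{2}$$
where
$$G=\sum_{\boldsymbol d\in\Lambda_{J'}}\rho(\boldsymbol d)\,e\big(\mathcal R(\boldsymbol d)_j/W\big)=\int_{(\mathbb R/\mathbb Z)^{J'}}\prod_{u\in U}\varphi\Big(\frac{w_{u-j}}W+\sum_{k\in J'}\theta_kw_{u-k}\Big)\,d\boldsymbol\theta .$$

Fix $\boldsymbol\theta$. The factors with $u<j$ contribute at most $3^m$. For $u\ge j$ we have $u-j\in[0,\ell-1]$, and every other weight in the factor of $u$ has an index smaller than $u-j$. We can therefore average over the weights $w_{u-j}$ one at a time, starting from the largest $u$. Each is uniform modulo $W$, and for every real $s$,
$$\frac1W\sum_{v=0}^{W-1}\varphi\Big(s+\frac vW\Big)=\sum_ka^{W^2k^2}e(Wks)\le2^\gamma .$$
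All factors are nonnegative, so $\mathbb E\,G\le3^m2^{\gamma|U|}$.

Now take expectations in (2) and iterate. Since $\rho(\Lambda_\emptyset)\le3^{Km}$, every large $J$ satisfies
$$\mathbb E\,\rho(\Lambda_J)\le3^{-K^2|J|+Km}+\frac2\tau\,3^m2^{\gamma|U|}\le\frac3\tau\,3^m2^{\gamma|U|}.$$
There are at most $2^m\ell^2$ pairs $(J,U)$. By Markov's inequality, the failure probability is at most $(3/\tau)\,\ell^2\,(6/16)^m$, which tends to $0$. $\blacksquare$

We next pass from one window to a long sequence.

**Definition 10.** Let $N\ge1$ and $A\subseteq[0,N-1]$, and put $L=(N+K)m$. An index $b\in A$ *covers* those of the blocks $b,\dots,b+K-1$ whose index is less than $N$. A block with index in $[0,N-1]$ that is not covered is *exposed*. Let $\Gamma$ be the union of the covered blocks and $E$ the union of the exposed blocks. Fix an inclusion-minimal set $A'\subseteq A$ that covers the same blocks as $A$.

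By minimality, any $K$ consecutive indices contain at most two elements of $A'$. Hence
$$m|A'|\le2m\lceil N/K\rceil\le2L/K.\tag{3}$$

**Lemma 11.** *Assume the conclusion of Lemma 9, and fix a large set $J_b\subseteq B_b$ for each $b\in A'$. Then*
$$\sum_{\boldsymbol d}a^{\operatorname{wt}(\boldsymbol d|_\Gamma)}\,2^{-\operatorname{wt}(\boldsymbol d|_E)}\le2^{\,|E|+\gamma|\Gamma|+16L/K},$$
*where the sum is over the ternary $\boldsymbol d$ supported on $[0,Nm-1]$ for which $\mathcal R(\boldsymbol d)$ vanishes on every $J_b$.*

*Proof:* For $b\in A'$, let $U_b$ be the union of the blocks covered by $b$ and by no smaller element of $A'$. The intervals $U_b$ and the exposed blocks partition $[0,Nm-1]$. We choose $\boldsymbol d$ on these intervals from left to right, and bound the contribution of each interval for any earlier choices.

Each exposed position contributes at most $1+\frac12+\frac12=2$. When we reach $U_b$, the readings on $J_b$ depend only on earlier choices, on $\boldsymbol d|_{U_b}$, and on blocks $b+K$ and $b+K+1$. Each of the $3^{2m}$ fillings of these two blocks prescribes the contribution of $\boldsymbol d|_{U_b}$ to those readings. By Lemma 9, the possible values of $\boldsymbol d|_{U_b}$ have total mass at most $3^{2m}2^{\gamma|U_b|+4m}\le2^{\gamma|U_b|+8m}$. Multiply these bounds and use (3). $\blacksquare$

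## IV. Correcting Multiple Substitutions

We will apply Lemma 11 to the difference of two words. An exposed position then costs one bit and accounts for almost one differing reading, which is what the Singleton bound allows. The remaining cost is $\gamma$ per covered position. To pay for it, we show that a difference and its read vector cannot both be sparse, except where the difference vanishes.

**Definition 12.** For a ternary sequence $\boldsymbol d$, the *load* of a set $I\subseteq\mathbb Z$ is
$$\kappa(I)=\tfrac16\operatorname{wt}(\boldsymbol d|_I)+\operatorname{wt}(\mathcal R(\boldsymbol d)|_I).$$
An index $j$ is *quiet* if $\kappa([j,j+u-1])\le u/50$ for all $u\in[1,2\ell]$. The sequence $\boldsymbol d$ is a *cluster* if its first nonzero entry has index $0$, and no $\ell$ consecutive zeros occur between its first and last nonzero entries.

Let $r_0=\lfloor(\log\ell)/10\rfloor$. We take $\ell$ so large that $r_0<m$.

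**Lemma 13.** *Let $\boldsymbol w$ be $W$-random with $W\ge3$. With high probability, for every ternary $\boldsymbol d$ and every quiet index $j$, there is an $r\in[0,r_0]$ such that $\boldsymbol d$ vanishes on $[j+r,j+r+\ell-1]$.*

*Proof:* By translation, take $j=0$. Put $\boldsymbol v_k=(d_k,\dots,d_{k+\ell-1})$, so that $\mathcal R(\boldsymbol d)_k=\langle\boldsymbol w,\boldsymbol v_k\rangle$. Let $r\in[0,\ell]$ be the least index for which $\boldsymbol v_r$ lies in the rational span of $\boldsymbol v_0,\dots,\boldsymbol v_{r-1}$. If $r=0$, then $\boldsymbol v_0=\boldsymbol 0$ and we are done.

Otherwise, the *segment* $(d_0,\dots,d_{r+\ell-1})$ obeys a recurrence $d_i=\sum_{k=1}^rc_kd_{i-k}$ for $r\le i<r+\ell$. Such a segment is determined by its first $2r$ entries [12]. Indeed, suppose that another segment $\boldsymbol d'$, with coefficients $c'_1,\dots,c'_r$, agrees with it before an index $i\ge2r$. Then
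$$d_i=\sum_{k,k'}c_kc'_{k'}d_{i-k-k'}=d'_i .$$

Quietness implies that at most a fraction $0.12$ of the first $2r$ entries are nonzero. So the segment belongs to a family that does not depend on $\boldsymbol w$ and has size at most
$$2^{2r(H(0.12)+0.12)}\le2^{1.3r}.$$
Quietness also implies that at most $r/50$ of the independent forms $\langle\boldsymbol w,\boldsymbol v_k\rangle$, $0\le k<r$, are nonzero. For a fixed segment, this has probability at most
$$2^{H(0.02)r}\,3^{-0.98r}\le2^{-1.4r}.$$
Thus a quiet index with $r>r_0$ occurs with probability at most $\sum_{r>r_0}2^{-r/10}=o(1)$.

There are $O(\ell^{0.13})$ segments with $1\le r\le r_0$. If $\boldsymbol v_0$ has no $r$ consecutive zeros, then $\operatorname{wt}(\boldsymbol v_0)\ge\lfloor\ell/r\rfloor$, while quietness with $u=1$ forces $\langle\boldsymbol w,\boldsymbol v_0\rangle=0$. By the Kolmogorov–Rogozin inequality [13], a sum of $k$ independent integer random variables, each with all point probabilities at most $1/2$, takes any given value with probability $O(k^{-1/2})$. These segments therefore contribute $O(\ell^{0.13}\sqrt{r_0/\ell})=o(1)$ in total.

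In the remaining case $\boldsymbol v_0$ contains $r$ consecutive zeros, and the recurrence makes the rest of the segment zero. Let $p<\ell$ be the index of the last nonzero entry of the segment. If $p\ge r$, then $\boldsymbol v_0,\dots,\boldsymbol v_r$ have their last nonzero coordinates in distinct places. They are then independent, contrary to the choice of $r$. So $p<r$, and $\boldsymbol d$ vanishes on $[r,r+\ell-1]$. $\blacksquare$

Let $\boldsymbol d$ be a cluster whose last nonzero entry has index $p$. Put $N=\lfloor p/m\rfloor+1$. Let $A$ consist of those $b\in[0,N-1]$ for which $\mathcal R(\boldsymbol d)$ vanishes on a large subset of $B_b$, and take $L,\Gamma,E,A'$ from Definition 10. A block with index in $[0,N-1]\setminus A$ has more than $(1-1/K)m$ nonzero readings. In particular,
$$\operatorname{wt}(\mathcal R(\boldsymbol d)|_E)\ge(1-1/K)|E|.\tag{4}$$

**Lemma 14.** *Assume the conclusion of Lemma 13. Every cluster satisfies*
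$$\kappa(\mathbb Z)\ge\frac L{100}\qquad\text{and}\qquad\kappa(\Gamma)\ge\frac{|\Gamma|-2m}{54}.$$

*Proof:* Every interval of length $\ell$ that starts in $[1-\ell,p]$ contains a nonzero entry of the cluster. Hence no index in $[1-\ell,p-r_0]$ is quiet. Each such index starts an interval of length at most $2\ell$ with average load greater than $1/50$. Placing these intervals one after another gives
$$\kappa([s,s'+2\ell-1])\ge\frac{s'-s}{50}\qquad\text{for } s\ge1-\ell,\ \ s'\le p-r_0.\tag{5}$$
The extreme choices of $s$ and $s'$ give $\kappa(\mathbb Z)\ge(L-2m)/50\ge L/100$.

Now let $I=[s,u-1]$ be a maximal interval in $\Gamma$. Suppose first that $u=Nm$. There is no load to the right of $I$, so (5) with $s'=p-r_0\ge u-2m$ gives $|I|\le50\kappa(I)+2m$.

Otherwise $u=cm\le p$, where block $c$ is exposed and block $c-1$ is covered. Then $c-K\in A$, and blocks $c-K+1,\dots,c-1$ lie in $I$ but have indices outside $A$. Therefore
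$$\kappa(I)\ge(K-1)(1-1/K)m\ge\ell/2 .$$
Using (5) with $s'=u-2\ell$, we get $|I|\le50\kappa(I)+2\ell\le54\kappa(I)$. Summing over the maximal intervals proves the second claim. $\blacksquare$

Fix $\varepsilon\in(0,1/10]$. For ternary $\boldsymbol d$, put
$$\omega(\boldsymbol d)=2^{-\operatorname{wt}(\boldsymbol d)-(1+\varepsilon)\operatorname{wt}(\mathcal R(\boldsymbol d))},$$
and let $\Phi$ be the sum of $\omega$ over all clusters.

**Lemma 15.** *Let $\boldsymbol w$ be $W$-random with $W\ge3$. With high probability, $\Phi\le2^{1-\varepsilon\ell/400}$.*

*Proof:* Take $K=\lceil8400/\varepsilon\rceil$ and $a=2^{-5/6}$, and assume the conclusions of Lemmas 9 and 13. By (1),
$$\gamma\le\log\sum_k2^{-7.5k^2}<\log1.0111<\frac1{60}.$$
For a cluster $\boldsymbol d$, write
$$\omega(\boldsymbol d)=a^{\operatorname{wt}(\boldsymbol d|_\Gamma)}\,2^{-\operatorname{wt}(\boldsymbol d|_E)}\,2^{-X},\qquad X=\tfrac16\operatorname{wt}(\boldsymbol d|_\Gamma)+(1+\varepsilon)\operatorname{wt}(\mathcal R(\boldsymbol d)).$$

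Let $Y=\frac16\operatorname{wt}(\boldsymbol d|_\Gamma)+\operatorname{wt}(\mathcal R(\boldsymbol d))$. By (4), $\kappa(\mathbb Z)-Y\le|E|/6\le Y$, so Lemma 14 gives $Y\ge L/200$. By (4) and Lemma 14 again,
$$X-\varepsilon Y\ge0.9\,\kappa(\Gamma)+\operatorname{wt}(\mathcal R(\boldsymbol d)|_E)\ge\frac{|\Gamma|-2m}{60}+\Big(1-\frac1K\Big)|E|.$$
Since $m\le L/K$ and $|E|\le L$, we conclude that
$$X\ge|E|+\gamma|\Gamma|+\frac{\varepsilon L}{200}-\frac{2L}K.\tag{6}$$

Fix $N$. By (3) and $N\le L/K$, there are at most $2^N2^{2L/K}\le2^{3L/K}$ choices of $A$ and of the sets $J_b$, $b\in A'$, on which the readings vanish. For each choice, apply Lemma 11 and (6). The clusters with this $N$ contribute at most
$$2^{21L/K-\varepsilon L/200}\le2^{-\varepsilon L/400}$$
to $\Phi$. Since $L\ge\ell+(N-1)m$, summing over $N\ge1$ proves the lemma for large $\ell$. $\blacksquare$

When $n$ is very large compared with $t$, we also need to limit the number of clusters in a difference. The usual column-distance argument for convolutional codes does this.

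**Lemma 16.** *Let $\boldsymbol w$ be $W$-random with $W\ge4$. With high probability, $\operatorname{wt}(\mathcal R(\boldsymbol d))>\ell/20$ for every nonzero ternary $\boldsymbol d$.*

*Proof:* Translate the first nonzero entry to index $0$. The readings indexed by $[1-\ell,0]$ are $\ell$ independent linear forms in $\boldsymbol w$, and they depend only on $d_0,\dots,d_{\ell-1}$. The failure probability is therefore at most $3^\ell\,2^{H(0.05)\ell}\,4^{-0.95\ell}\le2^{-\ell/50}$. $\blacksquare$

We can now prove the main result.

**Theorem 17.** *Fix $\varepsilon\in(0,1/10]$, and let $\boldsymbol w$ be $W$-random. With high probability, the following hold simultaneously for all $1\le t\le n$.*

1. *If $W\ge3$, then*
$$r_{\boldsymbol w}(n,t)\le2(1+\varepsilon)t+2^{-\varepsilon\ell/500}\,n.$$
2. *If $W\ge4$, then*
$$r_{\boldsymbol w}(n,t)\le2(1+\varepsilon)t+\frac{40t}\ell\log\frac nt,$$
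*and $r_{\boldsymbol w}(n,t)=0$ whenever $t\le\ell/40$.*

*Proof:* Join two words of $\Sigma_2^n$ if their read vectors are at distance at most $2t$. Each ternary $\boldsymbol d$ supported on $[1,n]$ is the difference of exactly $2^{n-\operatorname{wt}(\boldsymbol d)}$ ordered pairs. Theorem 5 gives
$$2^{r_{\boldsymbol w}(n,t)}\le\sum_{\boldsymbol d}2^{-\operatorname{wt}(\boldsymbol d)}\le2^{2(1+\varepsilon)t}\sum_{\boldsymbol d}\omega(\boldsymbol d),\tag{7}$$
where both sums are over such $\boldsymbol d$ with $\operatorname{wt}(\mathcal R(\boldsymbol d))\le2t$.

Cut $\boldsymbol d$ at every run of at least $\ell$ zeros. The pieces are translates of clusters, and their images under $\mathcal R$ have disjoint supports. So $\omega$ is multiplicative over the pieces, and the sequences with $k$ pieces contribute at most $\binom nk\Phi^k$ to the last sum in (7). That sum is at most $(1+\Phi)^n\le2^{2n\Phi}$. Lemma 15 gives $2\Phi\le2^{-\varepsilon\ell/500}$ for large $\ell$, which proves part 1.

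For $W\ge4$, Lemma 16 restricts the number of pieces to $k\le k_0=40t/\ell$. Moreover,
$$\sum_{k\le k_0}\binom nk\Phi^k\le\Big(\frac nt\Big)^{k_0}\Big(1+\frac{t\Phi}n\Big)^n\le\Big(\frac nt\Big)^{k_0}2^{2t\Phi}.$$
Running the argument with $\varepsilon/2$ in place of $\varepsilon$ absorbs the term $2t\Phi$ and proves the bound in part 2. If $t\le\ell/40$, Lemma 16 shows that $\Sigma_2^n$ itself is a $t$-substitution read code. $\blacksquare$

Combining Theorem 17 with Lemma 6 gives the following answer to Question 1.

**Corollary 18.** *Fix $\varepsilon\in(0,1/10]$, and let $\boldsymbol w$ be $W$-random with $W\ge3$. With high probability, the following hold.*

1. *For every $\delta\in(0,1)$ and all large $n$, the best rate of a read code correcting $\lfloor\delta n/2\rfloor$ substitutions is within $2\varepsilon$ of $1-\delta$.*
2. *If $\ell/\varepsilon\le t\le n/2$ and $n/t\le\varepsilon\,2^{\varepsilon\ell/500}$, then $(2-\varepsilon)t\le r_{\boldsymbol w}(n,t)\le(2+3\varepsilon)t$.*
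3. *If $W\ge4$, then $r_{\boldsymbol w}(n,t)=\Theta\big(t+\frac t\ell\log\frac nt\big)$ for all $\ell\le t\le n$, with absolute implied constants.*

With equal weights, Lemma 6 limits the asymptotic rate to $1-\frac\delta4\log\frac1{2\delta}$ for every $\ell$. This is below $1-\delta$ when $\delta<1/32$, and the ratio of the two rate losses is unbounded as $\delta\to0$. A long window alone is therefore not enough to approach the Singleton bound.

## V. Correcting Deletions and Insertions

Call two words *$\delta$-confusable* if their read vectors can be made equal by deleting at most $\delta n$ entries from each. A code with no two distinct $\delta$-confusable words corrects any $u$ insertions and deletions together with $s$ substitutions, provided that $u+2s\le\delta n$. The argument for part 1 of Lemma 6 bounds its rate by $1-\delta+\ell/n$. Put
$$\gamma_W=\log\sum_{k\in\mathbb Z}2^{-W^2k^2},$$
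so that $\gamma_2<0.17$, $\gamma_3<0.006$ and $\gamma_4<5\cdot10^{-5}$.

**Theorem 19.** *Fix $\varepsilon>0$, and let $\boldsymbol w$ be $W$-random with $W\ge2$. With high probability, for every $\delta\in(0,1)$ and all large $n$, there is a code of rate at least*
$$(1-\gamma_W)(1-\delta)-\varepsilon$$
*with no two distinct $\delta$-confusable words.*

*Proof:* Take $a=1/2$, so that $\gamma=\gamma_W$. Choose $K\ge8$ with $18/K+2H(4/K)<\varepsilon$, and assume the conclusion of Lemma 9. Translate the words so that their read vectors are indexed by $[0,n'-1]$, where $n'=n+\ell-1$. Let $N=\lceil n'/m\rceil$. Then $n'\le L\le n+3\ell$. Put
$$S=\gamma L+(1-\gamma)\delta n+18L/K.$$
Call $J\subseteq[0,n'-1]$ *good* if $|J|\le4L/K$ and at most $2^{n+S}$ ordered pairs of words have the same readings on $J$.

Let $\boldsymbol x$ and $\boldsymbol y$ be $\delta$-confusable. Fix an order-preserving matching of equal readings that leaves at most $\delta n$ readings unmatched on each side. Let $A_{\boldsymbol x}$ index the blocks in which the matched readings of $\boldsymbol x$ form a large set. Its exposed set $E$ satisfies $(1-1/K)|E|\le\delta n+m$, so $|E|\le\delta n+2L/K$. Define $A_{\boldsymbol y}$ in the same way.

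Keep a matched pair if its $\boldsymbol x$-end lies in a block indexed by $A'_{\boldsymbol x}$, or its $\boldsymbol y$-end lies in a block indexed by $A'_{\boldsymbol y}$. Let $J$ and $J'$ be the sets of $\boldsymbol x$-ends and $\boldsymbol y$-ends that are kept. Then
$$\mathcal R(\boldsymbol x)|_J=\mathcal R(\boldsymbol y)|_{J'}\tag{8}$$
as ordered tuples, and $|J|=|J'|\le4L/K$ by (3).

The set $J$ contains a large subset of $B_b$ for every $b\in A'_{\boldsymbol x}$. By Lemma 11, the number of ordered pairs of words with the same readings on $J$ is at most
$$2^{\,n+|E|+\gamma|\Gamma|+16L/K}\le2^{n+S}.$$
So $J$ is good, and by symmetry so is $J'$.

For fixed good sets $J$ and $J'$ of equal size, the Cauchy–Schwarz inequality shows that (8) has at most $2^{n+S}$ solutions $(\boldsymbol x,\boldsymbol y)$. There are at most $2^{H(4/K)L}$ good sets. Theorem 5 therefore gives a code with redundancy at most $S+2H(4/K)L$. Divided by $n$, this tends to
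$$\gamma+(1-\gamma)\delta+18/K+2H(4/K)$$
as $n\to\infty$, which proves the theorem. $\blacksquare$

## VI. Conclusion

For long windows, random weights with three possible values change the cost of a substitution from order $\log(n/t)$ bits to about two bits, in the range of Corollary 18. The resulting codes approach the Singleton bound at every relative distance, with a number of current levels that is linear in the window length.

The results are asymptotic and non-constructive. The window length that our proof needs grows very quickly with $1/\varepsilon$, and we give neither explicit weights nor efficient codes. It remains open whether two-valued weights also attain the Singleton bound, and whether the factor $1-\gamma_W$ can be removed for deletions. We have also not determined the leading constant of the redundancy for fixed $\ell$ and $t$.

## References

[1] W. Mao, S. N. Diggavi, and S. Kannan, "Models and information-theoretic bounds for nanopore sequencing," *IEEE Trans. Inf. Theory*, vol. 64, no. 4, 2018.

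[2] E. Yaakobi, J. Bruck, and P. H. Siegel, "Constructions and decoding of cyclic codes over $b$-symbol read channels," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, 2016.

[3] B. Ding, T. Zhang, and G. Ge, "Maximum distance separable codes for $b$-symbol read channels," arXiv:1609.09236, 2016.

[4] H. Xie and Z. Chen, "First-order optimal codes for an adversarial nanopore channel," arXiv:2601.21236, 2026.

[5] A. Banerjee, Y. Yehezkeally, A. Wachter-Zeh, and E. Yaakobi, "Error-correcting codes for nanopore sequencing," *IEEE Trans. Inf. Theory*, vol. 70, no. 7, 2024.

[6] Y. Sun and G. Ge, "Bounds and constructions of $\ell$-read codes under the Hamming metric," arXiv:2403.11754, 2024.

[7] A. Banerjee, Y. Yehezkeally, A. Wachter-Zeh, and E. Yaakobi, "Correcting multiple substitutions in nanopore-sequencing reads," arXiv:2505.02447, 2025.

[8] P. Erdős and A. Rényi, "On two problems of information theory," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, 1963.

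[9] L. M. G. M. Tolhuizen, "The generalized Gilbert–Varshamov bound is implied by Turán's theorem," *IEEE Trans. Inf. Theory*, vol. 43, no. 5, 1997.

[10] O. Regev and N. Stephens-Davidowitz, "An inequality for Gaussians on lattices," *SIAM J. Discrete Math.*, vol. 31, no. 2, 2017.

[11] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, vol. 8, 1977.

[12] J. L. Massey, "Shift-register synthesis and BCH decoding," *IEEE Trans. Inf. Theory*, vol. 15, no. 1, 1969.

[13] B. A. Rogozin, "An estimate for concentration functions," *Theory Probab. Appl.*, vol. 6, no. 1, 1961.
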